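# A Counting Proof of the Delay Bounds for Universal Multi-Criteria Search Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Legriel, Cotton and Maler interleave the Luby restart strategy over $m$ weight vectors, and argue that the resulting delay, of order $mt\log t$, is optimal. We derive both bounds, with their constants, by counting one sum in two ways. The upper bound assumes an $\varepsilon$-net of size $m$. It covers restart constants that are powers of two, and all constants once some restarts are deleted. The lower bound assumes, as they do, that an $\varepsilon$-ball holds at most a fraction $1/m$ of the weights. Examples show that these qualifications are necessary. The same sum bounds the expected delay of their stochastic strategy for power-of-two constants.

**Keywords:** multi-criteria optimization, restart, Luby strategy, weighted sum, double counting

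## 1 Introduction

A local search procedure facing several objectives has to make two choices at each restart: which weighted sum of the objectives to optimize, and for how long. The best choices are rarely known in advance. One therefore looks for a *universal* strategy, which keeps up with every fixed choice at the price of some *delay*.

The main result of Legriel, Cotton and Maler [LCM11, Propositions 2 and 3] determines this price. If $m$ weight vectors represent all search directions up to $\varepsilon$, then interleaving $m$ copies of the Luby strategy gives

$$\delta(t)\le tm(\lfloor\log t\rfloor+1),$$

while every universal strategy has

$$\delta(t)\ge m\,\frac t2\Big(\frac{\lfloor\log t\rfloor}{2}+1\Big).$$

Logarithms are in base 2. Their argument first treats a single weight vector, where the lower bound comes from solving a recurrence for the number of runs of each length. It then adds up the delays of the different directions.

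We obtain both inequalities from the sum

$$F(t)=\sum_{c\in P}c\,\lfloor t/c\rfloor,\qquad P=\{1,2,4,\ldots\}.$$

The interleaved strategy needs time $mF(t)$, and no universal strategy manages with less than $mF(t)/2$. The proof of the second fact is an exchange of two summations. It needs no recurrence and no prior treatment of the single-criterion case.

Two points in the original statements need care. First, the upper bound is stated for every restart constant, but it is false for the constant 3. We prove it for powers of two, and show that deleting some restarts makes it true for every constant. Second, in [LCM11] the number $m$ stands both for the size of a net and for a ratio of volumes. The upper bound needs the first meaning. The lower bound holds with the second and can fail with the first.

Section 2 fixes the definitions and reviews earlier work. Section 3 describes the Luby strategy. Section 4 proves the theorem and applies the same count to random weights, and Section 5 concludes. The appendix contains the counterexample for net size.

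## 2 Background

### 2.1 Strategies and Delay

Fix a set $\Lambda$ of weight vectors, a metric on it, and $\varepsilon>0$. Two weights are *close* if their distance is less than $\varepsilon$. A finite set $D\subseteq\Lambda$ is an *$\varepsilon$-net* if every weight is close to a member of $D$. Times are positive integers.

**Definition 1 (Strategy)** *A strategy $S$ is an infinite sequence of runs $(t_i,\lambda_i)$, each with a length $t_i$ and a weight $\lambda_i\in\Lambda$. Its prefix $S[t]$ is the longest initial segment of total length at most $t$. The constant strategy $(\lambda,c)$ repeats a run of length $c$ and weight $\lambda$.*

**Definition 2 (Simulation)** *$S$ $\varepsilon$-simulates $(\lambda,c)$ with delay $\delta$ if, for every $t$, the prefix $S[\delta(t)]$ contains at least $\lfloor t/c\rfloor$ runs of length at least $c$ whose weights are close to $\lambda$.*

This is the condition used in the proofs of [LCM11]. Their definition asks that $S$, given time $\delta(t)$, be no worse than $t$ time units of a strategy with lengths $c$ and weights close to $\lambda$. The count is sufficient for this, because runs are independent and a longer run is no worse than a shorter one. It is also necessary. Consider a process that succeeds with probability $1/2$ at step $c$ of each run whose weight is close to $\lambda$, and at no other time. With $k$ such runs it succeeds with probability $1-2^{-k}$, so fewer runs are strictly worse.

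As in the proofs of [LCM11], the lower bound concerns a delay function common to all the constant strategies. It cannot apply to each one separately, since a universal strategy may give half its time to a favourite.

### 2.2 Related Work

Luby, Sinclair and Zuckerman [LSZ93] introduced the restart sequence used here. They proved that its logarithmic overhead in expected running time is optimal up to a constant factor. Its description by rounds in Section 3 is known: Ashur and Har-Peled [AH25, Section 2.3.2] present it through a binary counter, and Knuth [Knu15] generates the sequence in a similar way under the name *reluctant doubling*.

Two variants of the sequence appear below. Bannister, Cheng, Devanny and Eppstein [BCDE14, Lemmas 9 and 10] estimate the partial sums of $1,3,1,7,\ldots$, which equal $F(t)$, and prove a domination property stronger than the one we need. Their Theorem 6 is a lower bound for superpatterns that also tests against powers of two. Orseau, Lelis, Lattimore and Weber [OLLW18] propose $1,2,1,4,\ldots$ as a restart strategy and bound its expected running time.

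The closest precedent for our lower bound is the proof of Theorem 2.3 in Czerwiński et al. [CDF+19]. It counts the leaves of a universal tree by adding, over all thresholds, the number of nodes whose degree reaches the threshold. For a single weight vector this method gives $\sum_{c\le t}\lfloor t/c\rfloor$, provided all constants are simulated. We keep only the thresholds $c\in P$ and give threshold $c$ the coefficient $c$. The lower bound then becomes the very sum that measures the Luby strategy, so no harmonic sum has to be estimated. The factor $m$ comes from the standard volume argument for coverings.

Our contribution is this combination. We know of no earlier proof of the multi-criteria bounds other than the sketches in [LCM11]. None of the cited results is used in the proofs below.

## 3 The Luby Strategy

**Definition 3 (The Luby Strategy)** *Let $W_0=(1)$, and let $W_{k+1}$ consist of two copies of $W_k$ followed by $2^{k+1}$. The sequence $\mathcal L$ is the limit of the $W_k$.*

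Let *round $n$* be the increasing list of the powers of two that divide $n$. For $1\le n\le 2^k$, round $2^k+n$ equals round $n$, except that round $2^{k+1}$ has the extra last term $2^{k+1}$. The first $2^k$ rounds therefore obey the rule defining $W_k$, and $\mathcal L$ is the concatenation of the rounds:

$$1\mid 1,2\mid 1\mid 1,2,4\mid 1\mid 1,2\mid 1\mid 1,2,4,8\mid\cdots$$

**Proposition 1 (Rounds)** *The first $t$ rounds contain each $c\in P$ exactly $\lfloor t/c\rfloor$ times. Their total length is $F(t)$, and*

$$t\Big(\frac{\lfloor\log t\rfloor}{2}+1\Big)\le F(t)\le t(\lfloor\log t\rfloor+1).\tag{1}$$

**Proof** There are $\lfloor t/c\rfloor$ multiples of $c$ up to $t$. In $F(t)$, the term for $c=1$ equals $t$. There are $\lfloor\log t\rfloor$ other nonzero terms, each between $t/2$ and $t$, because $x/2\le\lfloor x\rfloor\le x$ for $x\ge1$. ∎

Deleting the restarts inside each round turns the round into a single run. This gives the *fused* sequence $\overline{\mathcal L}=1,3,1,7,1,3,1,15,\ldots$

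## 4 Multicriteria Strategies

### 4.1 The Delay Bounds

**Definition 4 (Interleaving)** *Let $D\subseteq\Lambda$ have $m$ elements. Strategy $\mathcal L_D$ replaces each term of $\mathcal L$ by $m$ runs of that length, one for each weight in $D$. Strategy $\overline{\mathcal L}_D$ is obtained from $\overline{\mathcal L}$ in the same way.*

**Theorem 1 (Universality and Optimality)**

*(a) Let $D$ be an $\varepsilon$-net with $m$ elements. Then $\mathcal L_D$ $\varepsilon$-simulates every $(\lambda,c)$ with $c\in P$, with delay*

$$mF(t)\le tm(\lfloor\log t\rfloor+1).$$

*Strategy $\overline{\mathcal L}_D$ does so for every positive integer $c$.*

*(b) Let $m>0$. Suppose that, for some probability distribution on $\Lambda$, a random weight is close to any given weight with probability at most $1/m$. If a strategy $\varepsilon$-simulates every $(\lambda,c)$ with $c\in P$, with delay $\delta$, then*

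$$\delta(t)\ge\frac{mF(t)}2\ge m\,\frac t2\Big(\frac{\lfloor\log t\rfloor}{2}+1\Big).$$

**Proof** (a) Choose $\mu\in D$ close to $\lambda$. Both strategies complete $t$ rounds in time $mF(t)$. By then $\mathcal L_D$ has made $\lfloor t/c\rfloor$ runs of weight $\mu$ and length $c$, for each $c\in P$. For arbitrary $c$, choose $b\in P$ with $b\le c<2b$. Each round whose index is divisible by $b$ has fused length at least $1+2+\cdots+b=2b-1\ge c$, and there are $\lfloor t/b\rfloor\ge\lfloor t/c\rfloor$ such rounds.

(b) Let $t_1,t_2,\ldots$ be the lengths of the runs in the $\delta(t)$-prefix, and let $n_c$ count those with $t_i\ge c$. For $c\in P$, every weight is close to at least $\lfloor t/c\rfloor$ of these $n_c$ runs. A random weight is close to at most $n_c/m$ of them on average. Hence $n_c\ge m\lfloor t/c\rfloor$. The powers of two up to $t_i$ add up to less than $2t_i$, so

$$mF(t)\;\le\;\sum_{c\in P}c\,n_c\;=\;\sum_i\ \sum_{c\in P,\ c\le t_i}c\;\le\;2\sum_i t_i\;\le\;2\delta(t).$$

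The explicit bounds in both parts follow from (1). ∎

This is the whole proof. Propositions 2 and 3 of [LCM11] correspond to (a) and (b). Their Propositions 1 and 5 are the case of a single weight vector.

**The value of $m$.** In [LCM11], $\Lambda$ has volume $V$, the number $m$ is set to $V(1/\varepsilon)^d$, and a uniform weight is taken to be close to a given one with probability $1/m$. Part (b) applies to this $m$ through the uniform distribution. It only requires balls of radius $\varepsilon$ to have volume at most $\varepsilon^d$, so truncation at the boundary of $\Lambda$ does no harm.

Their sketch also assumes that one run cannot serve two points of the net. Whenever that is true, (b) applies with $m=|D|$, through the uniform distribution on $D$.

**Other constants.** The restriction on $c$ for $\mathcal L_D$ cannot be removed. For $c=t=3$ the stated delay is $6m$, but the first run of length at least 3 starts at time $8m$. Rounding $c$ up to a power of two shows that $\mathcal L_D$ handles every constant with delay $mF(2t)$. Fusing the rounds recovers the stated delay.

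The count in (b) also gives the exact optimum when a single $m$ serves both parts.

**Corollary 1 (Exact Delay)** *If the hypotheses on $\Lambda$ in (a) and (b) hold with the same $m$, the least delay with which all $(\lambda,c)$, $c\in P$, can be $\varepsilon$-simulated is $m(F(t)+t)/2$.*

**Proof** The inner sum in the proof of (b) is at most $2t_i-1$, and the prefix has $n_1\ge mt$ runs. Thus $mF(t)\le2\delta(t)-mt$.

Conversely, keep only the last term of each round, which gives $1,2,1,4,\ldots$, and interleave over $D$. This term is at least as long as every other term of its round, so the simulation is preserved. It equals $(s+1)/2$, where $s$ is the total length of the round. Hence $t$ rounds take time $m(F(t)+t)/2$. ∎

### 4.2 Random Weights

The stochastic strategy $\mathcal L^r$ of [LCM11] takes its lengths from $\mathcal L$ and draws its weights independently and uniformly. Fix $\lambda$, and let $p>0$ be the probability that a draw is close to $\lambda$. In their setting $p=1/m$.

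**Proposition 2 (Expected Efficiency)** *Let $c\in P$. By time $F(n)$, the expected time that $\mathcal L^r$ has spent in runs of length $c$ with weight close to $\lambda$ is $pc\lfloor n/c\rfloor$.*

**Proof** There have been $\lfloor n/c\rfloor$ runs of length $c$, each close to $\lambda$ with probability $p$. ∎

If $p=1/m$ and $tm$ is a multiple of $c$, the expectation is exactly $t$ at time $F(tm)$. When $t$ and $m$ are powers of two, this time is $T=tm(\lfloor\log t\rfloor+\log m+1)$, as in Proposition 4 of [LCM11]. The equality at $T$ does not hold for all parameters. For $t=m=3$ and $c=1$, only eight unit runs finish by time $T$, which gives $8/3$.

The expected *delay* of $\mathcal L^r$ was left open in [LCM11]. The rounds give a bound on it.

**Proposition 3 (Expected Delay)** *Let $c\in P$, and let $\Delta$ be the time at which $\mathcal L^r$ has completed $\lfloor t/c\rfloor$ runs of length at least $c$ with weight close to $\lambda$. Then*

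$$\mathbb E[\Delta]\le\frac tp\Big(\log\frac tp+2\Big).$$

*With $\overline{\mathcal L}$ in place of $\mathcal L$, this holds for every positive integer $c$.*

**Proof** We may assume $k=\lfloor t/c\rfloor\ge1$. Choose $b\in P$ with $b\le c<2b$. In either strategy, each of the rounds $b,2b,3b,\ldots$ ends with a run of length at least $c$. Let $R$ be the round in which the $k$-th of these runs that is close to $\lambda$ occurs.

Then $R/b$ is a sum of $k$ independent geometric variables, each of mean $1/p$ and variance at most $1/p^2$. Hence $a=\mathbb E[R]=bk/p\le t/p$ and $\mathbb E[R^2]\le a^2+a^2/k\le2a^2$.

By (1), $\Delta\le F(R)\le R\log(2R)$. Jensen's inequality for the logarithm, under the probability density $R/a$, gives

$$\mathbb E[R\log(2R)]\le a\log\frac{2\,\mathbb E[R^2]}{a}\le a\log(4a).$$

Since $1\le a\le t/p$, the claim follows. ∎

## 5 Conclusion

The sum $F(t)$ is both the length of $t$ Luby rounds and the total time demanded by the power-of-two constant strategies in one direction. A run can meet demands worth less than twice its length, and under the volume assumption it does so for at most a fraction $1/m$ of the directions. These two observations give the delay bounds of [LCM11]. When the net size and the volume ratio agree, they place $\mathcal L_D$ within a factor of two of the optimum for power-of-two constants, and $\overline{\mathcal L}_D$ within a factor of two for all constants.

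## Appendix

### Net Size Does Not Give the Lower Bound

This example is not needed for Theorem 1. It shows that the hypothesis of part (b) cannot be replaced by minimality of the net.

**Proposition 4 (Net Size)** *There are a bounded set $\Lambda$ of weight vectors and an $\varepsilon>0$ with the following property. If $m$ is the least size of an $\varepsilon$-net, some strategy $\varepsilon$-simulates every constant strategy with a delay smaller than $mt\lfloor\log t\rfloor/4$ for all large $t$.*

**Proof** Let $n=32$. Let $\Lambda$ be a Euclidean sphere of small radius $r$ inside the $n$-dimensional simplex of weight vectors, with its centre as origin, and let $\varepsilon=r\sqrt2$. Two weights are close exactly when their inner product is positive. Given any $n$ weights, some weight is orthogonal to the first $n-1$ and has nonpositive inner product with the last. Hence $m\ge n+1$.

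Choose $2n$ weights, any $n$ of them linearly independent, and let $E$ consist of these and their opposites. A weight is orthogonal to at most $n-1$ of the chosen ones, so it is close to more than $n$ of the $4n$ members of $E$.

The strategy proceeds in stages $1,2,3,\ldots$ For each $b\in P$, at stages $b,(n+1)b,(2n+1)b,\ldots$ it runs every member of $E$ for $2b$ steps. The first $t$ stages contain $\lceil\lfloor t/b\rfloor/n\rceil$ such batches. They give every weight at least $\lfloor t/b\rfloor$ close runs of length $2b$, which suffices for all constants $c$ with $b\le c<2b$. Their total length is

$$\sum_{b\in P,\ b\le t}8nb\,\Big\lceil\frac{\lfloor t/b\rfloor}{n}\Big\rceil\le8F(t)+16nt.$$

By (1) this is at most $8t\lfloor\log t\rfloor+O(t)$, whereas $m/4\ge33/4>8$. ∎
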